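\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\seq}{\mathrm{SEQ}}
\newcommand{\gft}{\mathrm{GFT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}


\begin{document}

\title{Online trading with one initial item and the secretary bound $1/e$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An intermediary who starts with one item trades identical items with $n$ buyers and $n$ sellers, whose values are adversarial and whose order is uniformly random. Koutsoupias and Lazos guarantee $1/1434$ of the optimal gain from trade. We show how far this can be improved. Against the offline optimum that respects the arrival order, the best ratio tends to exactly $1/e$ as $n$ grows, and $1/e$ is achieved by an ordinal posted-price algorithm that stores at most one item. Against the unconstrained optimum the same algorithm achieves $0.291$, while for large $n$ no ordinal algorithm achieves $0.365<1/e$.
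\end{abstract}

\section{Introduction}

We study the trading problem of Koutsoupias and Lazos~\cite{KL}. An intermediary meets $n$ sellers, each owning one item, and $n$ buyers, each wanting one. The items are identical. An adversary fixes the values, and the agents then appear in uniformly random order. Each agent is offered a price, accepts or declines, and reveals its value. The objective is the \emph{gain from trade}: the total value of the buyers who receive an item, minus the total value of the sellers who give one up.

No constant fraction of the optimum can be guaranteed from an empty stock~\cite{KL}, so the online and offline algorithms both receive one free item. With this item, the algorithm of~\cite{KL} has ratio $1/1434$, and a variant has ratio $1/17$ when the optimal number of trades tends to infinity. These algorithms are \emph{ordinal}, meaning that they only compare values. Their authors raise the possibility that \emph{cardinal} algorithms, which use the numbers themselves, could be much better.

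If all sellers are expensive, the only task is to sell the free item to a good buyer. This is the secretary problem, so $1/e$ is a natural ceiling. It is not clear that the ceiling can be reached. A single cheap seller can double the optimum, and he cannot be told apart from an expensive one until a buyer with a higher value has appeared. Until then, an algorithm aiming for $1/e$ must essentially follow the secretary rule. Afterwards it must catch up with a larger optimum, although one wrong purchase may cancel all it has gained. We ask whether these difficulties make trading strictly harder than the secretary problem.

\subsection{Our results}

For ordinal algorithms, the answer depends on which of the two benchmarks of~\cite{KL} is used. The \emph{sequential} benchmark may move an item from a seller only to a later buyer. The \emph{optimal} benchmark ignores the order, and is the one against which the ratio $1/1434$ is proved. All our results assume one initial item.

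Against the sequential benchmark, trading is no harder than the secretary problem. We give an algorithm that is $1/e$-competitive for every $n$ (Theorem~\ref{thm:seq}). It is ordinal, it posts prices and is therefore truthful, and it never holds two items. No algorithm, ordinal or cardinal, exceeds $1/e+o(1)$ (Theorem~\ref{thm:ceiling}); this direction is a short reduction to a known result.

Against the optimal benchmark, trading is strictly harder for ordinal algorithms. For large $n$, none of them is $0.365$-competitive, even with unlimited storage and without the restriction to posted prices (Theorem~\ref{thm:ordinal}). The proof uses instances in which the optimum buys at most one item. On the positive side, our algorithm has ratio at least $111/(140e)>0.291$ against this benchmark (Theorem~\ref{thm:opt}), more than $400$ times the earlier guarantee. The best possible ratios as $n\to\infty$ are thus as follows.

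\begin{center}
\begin{tabular}{l|ccc}
benchmark & guarantee in~\cite{KL} & ordinal algorithms & all algorithms\\ \hline
sequential & $1/1434$ & $1/e$ & $1/e$\\
optimal & $1/1434$ & in $[0.291,\,0.365]$ & in $[0.291,\,1/e]$
\end{tabular}
\end{center}

In this limit, cardinal information does not improve the worst-case ratio against the sequential benchmark, and it improves the ratio against the optimal benchmark by a factor of at most $140/111$. We do not determine the exact ratios in the second row.

Our algorithm does not estimate the final number of trades. It checks whether the agents seen so far admit zero, one, or at least two efficient trades, and follows a different timetable in each case. The timetables are chosen so that the probability of holding an item is known exactly and never exceeds the corresponding probability for the secretary rule. This controls the risk of unsold stock without concentration bounds.

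\section{Related Work}

Online intermediation with known distributions and adversarial order was studied by Giannakopoulos, Koutsoupias and Lazos~\cite{GKL}, and the random order model was introduced in~\cite{KL}. Later work on this model has concentrated on welfare. For one seller and no initial item, Chen et al.~\cite{SPVT} found the tight welfare ratio $(e^2+1)/(4e^2)$ against the optimal benchmark, and obtained $1/2$ against the sequential one. We know of no earlier improvement to the worst-case constant of~\cite{KL} for gain from trade.

More is known when values are drawn from distributions. In the trading prophets problem of Correa et al.~\cite{TP}, a trader with room for one item may either buy or sell at each price. For i.i.d.\ prices, trading at the median keeps an item in stock with probability $1/2$, and the greedy stage of our algorithm uses the same symmetry. Azar et al.~\cite{ABLV} showed that an initial item removes an impossibility in that model too. Chen et al.~\cite{PGFT} obtained the tight ratio $1/2$ for gain from trade against the sequential benchmark, when all buyers and sellers draw their values independently from one known distribution.

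We use several ideas from the secretary literature. Continuous arrival times are due to Bruss~\cite{Bruss}. Following the optimum of the agents seen so far, and conditioning on that set in the analysis, is the approach of Kesselheim et al.~\cite{KRTV}. Ezra et al.~\cite{EFGT} design matching algorithms in which the probability that a vertex is available, given that set, is prescribed in advance. Our impossibility proof describes an algorithm by its selling probabilities and bounds it by a dual solution, following Buchbinder, Jain and Singh~\cite{BJS}. Cardinal information is useless for choosing the maximum~\cite{Gnedin}, but it does help when two elements are to be chosen~\cite{CCJ}. So the restriction to ordinal algorithms in Theorem~\ref{thm:ordinal} may be essential.

\section{Model and Notation}

The sets $B$ and $S$ contain $n$ buyers and $n$ sellers with distinct nonnegative values. We identify an agent with its value. The intermediary knows $n$, starts with one item, and can sell only when it has stock. A \emph{posted-price} algorithm chooses its offer from the type of the current agent, the past and its random coins. An infinite or negative price amounts to a refusal. An algorithm is \emph{ordinal} if its trades depend only on its coins and on the types and relative order of the agents seen so far, including the current one.

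Let $\gft_A$ be the expected gain from trade of algorithm $A$. Let $\opt$ be the largest gain from trade when the order is ignored, and let $\seq\le\opt$ be the expected gain of the best offline algorithm that knows the order and must respect it. Both benchmarks have the initial item and unlimited storage. Algorithm $A$ is $\rho$-competitive against $\seq$ if
\[
\gft_A\ge\rho\cdot\seq-\Delta
\]
on all instances, for a fixed $\Delta\ge0$, and likewise for $\opt$. Our guarantees have $\Delta=0$, and our impossibility results allow any $\Delta$.

The intermediary can draw $2n$ uniform numbers from $[0,1]$, sort them and assign them to the agents in order. We therefore assume that agents arrive at independent uniform times, and let $X_t$ be the set that has arrived by time $t$. Throughout,
\[
\tau=1/e,\qquad x=1-t,\qquad u=\tau/t,\qquad f=\min\{u,1-u\}.
\]

In a set $X$ of agents, $b^r$ is the $r$-th highest buyer and $s^r$ is the $r$-th lowest seller. These agents have \emph{rank} $r$. Put
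\[
w(X)=|\{r:b^r>s^r\}|,\qquad z(X)=|\{r:b^{r+1}>s^r\}|,\qquad d(X)=\min\{w(X),2\}.
\]
Thus $w$ and $z$ count the efficient purchases without and with the initial item. We have $z\le w$, and neither decreases when an agent is added. We call $d$ the \emph{depth} of $X$.

\section{Sequential Benchmark}

We begin with the ceiling. Let $p_n=1/e+o(1)$ be the best probability of selecting the maximum of $n$ randomly ordered elements from their relative ranks. Gnedin~\cite{Gnedin} constructed, for each $n\ge3$, an exchangeable sequence $Y_1,\dots,Y_n$ of positive, almost surely distinct random variables on which no stopping rule selects the maximum with probability above $p_n$, even if it sees the values.

\begin{theorem}\label{thm:ceiling}
For $n\ge3$, no online algorithm with one initial item has ratio above $p_n$ against $\seq$ or $\opt$.
\end{theorem}
\begin{proof}
Fix $\epsilon>0$. Choose $\delta>0$ so that, with probability at least $1-\epsilon$, all $Y_i$ lie in $[\delta,1/\delta]$ and the two largest differ by at least $\delta$. Give the buyers values $e^{\lambda Y_i}$ and the sellers fixed values above $e^{\lambda/\delta}$. The first sale of the algorithm defines a randomised stopping rule for the $Y_i$.

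On the event above, both benchmarks equal $b^1\ge e^{\lambda\delta}$. Every sale after the first needs a purchase that costs more than the sale gains. Given the set of values, a $\rho$-competitive algorithm must therefore make its first sale to $b^1$ with probability at least $\rho-(1+\Delta)e^{-\lambda\delta}$. Letting $\lambda\to\infty$ and then $\epsilon\to0$ gives $\rho\le p_n$.
\end{proof}

To match this bound, we split the gain from trade by thresholds. Given $\theta\ge0$, call an agent \emph{high} if its value exceeds $\theta$, and \emph{low} otherwise. Let $G_\theta$ be the number of high buyers served minus the number of high sellers bought from. The gain from trade equals $\int_0^\infty G_\theta\,d\theta$, so it is enough to compare algorithms at each $\theta$.

Let $k$ be the number of high buyers and $\ell$ the number of low sellers. The numbers $k_t$ and $\ell_t$ of these agents in $X_t$ are independent binomial variables. Define
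\[
N(k,\ell)=\int_0^1\E\min\{k_t,\ell_t\}\,\frac{dt}{t},\qquad
N^+(k,\ell)=N(k,\ell)+\min\Big\{1,\frac{k}{\ell+1}\Big\}.
\]

\begin{lemma}\label{lem:offline}
The optimal benchmark has $G_\theta\le\min\{k,\ell+1\}$, and the sequential benchmark has $\E G_\theta\le N^+(k,\ell)$. Moreover,
\begin{equation}\label{eq:N}
N(k,\ell)=k-\sum_{r=1}^{k}\min\bigg\{1,\binom{k+\ell}{k-r}\Big/\binom{k+\ell}{k}\bigg\}.
\end{equation}
\end{lemma}
\begin{proof}
In any solution, $G_\theta$ is at most the number of high buyers who receive the initial item or an item of a low seller. This gives the first bound. When the order must be respected, this number is largest if we buy from all low sellers and serve high buyers whenever possible.

Let $Z\ge0$ be the largest lead of high buyers over low sellers in a prefix of the sequence. The strategy above misses $Z$ high buyers without the initial item, and $(Z-1)^+$ with it. By the reflection principle, $\Pr[Z\ge r]$ is the $r$-th summand in~\eqref{eq:N}. In particular, $\Pr[Z\ge1]=\min\{1,k/(\ell+1)\}$. It remains to show that $k-\E Z=N(k,\ell)$.

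Without the initial item, a high buyer is missed exactly when, reading the sequence backwards from him, high buyers stay strictly ahead of low sellers. The density of the event that one of these $k+\ell$ agents arrives at $t$ and brings the counts to $(i,j)$ is $\Pr[k_t=i,\ell_t=j]\,(i+j)/t$. By the ballot theorem, this agent is a missed buyer with probability $(i-j)^+/(i+j)$. Hence $\E Z=\int_0^1\E(k_t-\ell_t)^+\,dt/t$. Subtract this from $k=\int_0^1\E k_t\,dt/t$.
\end{proof}

A special case of~\eqref{eq:N} that we will use twice is
\begin{equation}\label{eq:diag}
N(m,m-1)=m-c_m,\qquad c_m=4^{m-1}\Big/\binom{2m-1}{m}.
\end{equation}
The sequence $c_m$ starts with $1,\frac43,\frac85,\frac{64}{35}$, and its increments $c_{m+1}-c_m=c_m/(2m+1)$ are decreasing.

We can now describe the algorithm. Each depth $d$ has an opening time $t_d$ and a closing time $T_d$:
\[
t_0=\tau,\quad t_1=\tfrac18,\quad t_2=0,\qquad T_d=\tau+\sqrt{\tau^2-t_d^2}.
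\]
So $T_0=\tau$, $T_1\approx0.71387$ and $T_2=2\tau$. Suppose an agent arrives at time $t$. Its rank and the numbers $w,z,d$ are computed in $X_t$, which includes the agent. Algorithm $A$ sells only when it has an item and buys only when it has none. Subject to this, it acts as follows.
\begin{enumerate}
\item \emph{Waiting stage}, $t\le t_d$. Do not trade.
\item \emph{Greedy stage}, $t_d<t\le T_d$. Trade if the agent has rank at most $w$.
\item \emph{Closing stage}, $t>T_d$.
\begin{enumerate}
\item Sell to a buyer of rank $1$.
\item Sell to a buyer of rank $2,\dots,z+1$ with probability $f/u$.
\item Buy from a seller of rank $1,\dots,z$ with probability $f/(1-u)$.
\end{enumerate}
\end{enumerate}
The stage is recomputed at each arrival. At depth $0$ this is the secretary rule. The short wait at depth $1$ keeps the algorithm from spending its item too early in markets with very few cheap sellers.

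\begin{lemma}\label{lem:prices}
Algorithm $A$ can be implemented with posted prices.
\end{lemma}
\begin{proof}
Fix the past and the time, and raise the value of the current buyer. His rank can only improve, and $w$ and $z$ can only increase. If $w$ is unchanged, so is the stage, and the probability of a sale does not decrease.

If $w$ increases, he is now among the top $w$ buyers, since otherwise his value would not affect $w$. The intervals $(t_d,T_d]$ grow with $d$, and $t_d\le\tau\le T_d$. So either the stage is unchanged, or it becomes greedy and he is accepted. In all cases the probability of a sale is nondecreasing in his value. In the same way, the probability of a purchase is nonincreasing in the seller's value.

Draw a uniform coin in advance, and trade if it is below this probability. The accepted values then form a half-line, whose endpoint is the price.
\end{proof}

Let $H(X,t)$ be the probability that $A$ holds an item at time $t$, given $X_t=X$. For $a\in X$, let $\pi_a(X,t)$ be the probability of trading with $a$, given that $a$ arrives at $t$ and exactly the agents of $X-a$ arrived earlier. For a function $V(X,t)$ that is Lipschitz in $t$, define
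\[
\D V(X,t)=t\,\partial_tV(X,t)+\sum_{a\in X}\big(V(X,t)-V(X-a,t)\big).
\]
Differentiating $\Pr[X_t=X]=t^{|X|}(1-t)^{2n-|X|}$ gives, for almost all $t$,
\begin{equation}\label{eq:derivative}
t\,\frac{d}{dt}\E V(X_t,t)=\E\,\D V(X_t,t).
\end{equation}

The timetables were chosen to make $H$ explicit. Let
\[
h_d(t)=\begin{cases}
1&t\le t_d,\\
\frac12\big(1+t_d^2/t^2\big)&t_d<t\le T_d,\\
\tau/t&t>T_d.
\end{cases}
\]
These functions are continuous on $(0,1]$, because $T_d^2-2\tau T_d+t_d^2=0$. They satisfy
\[
\min\{1,u\}=h_0\ge h_1\ge h_2=\min\{\tfrac12,u\}\ge\tau .
\]

\begin{lemma}\label{lem:stock}
If $X$ contains a buyer, then $H(X,t)=h_{d(X)}(t)$. Otherwise $H(X,t)=1$.
\end{lemma}
\begin{proof}
Without buyers there are no trades. In general, condition on the last agent $a\in X$ to arrive and on its time $y$. This gives
\[
t^{|X|}H(X,t)=\int_0^t y^{|X|-1}\sum_{a\in X}H_a(X,y)\,dy,
\]
where $H_a(X,y)=H(X-a,y)\pm\pi_a(X,y)$, with a plus for sellers and a minus for buyers. Differentiating, $t\,\partial_tH=\sum_a(H_a-H)$, or equivalently
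\begin{equation}\label{eq:flow}
\D H=\sum_{a\in X\cap S}\pi_a-\sum_{a\in X\cap B}\pi_a .
\end{equation}
By induction on $|X|$, it suffices to check that $\sum_a(H_a-h_d)=t\,h_d'$ in each stage, where $d=d(X)$.

In the waiting stage, all subsets of $X$ have also been waiting, and both sides are $0$.

In the greedy stage, $H_a=0$ for the top $w$ buyers and $H_a=1$ for the lowest $w$ sellers. Any other agent does not trade, and removing it leaves $w$ unchanged, so $H_a=h_d$. The sum is $w(1-2h_d)$. For $w=1$ this is $-t_1^2/t^2=t\,h_1'$, and for $w\ge2$ it is $0=t\,h_2'$.

In the closing stage, all subsets of $X$ are in the closing stage as well. The top buyer has $H_a=0$, and every other agent has $H(X-a,t)=u$. The next $z$ buyers and the lowest $z$ sellers each have $\pi_a=f$. The sum is $-u-zf+zf=t\,h_d'$.
\end{proof}

We next bound the gain of $A$ at a threshold in terms of $k$ and $\ell$ alone. Define
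\[
\alpha_0=u\,\ind{t>\tau},\qquad \alpha_1=(h_1-h_2)\,\ind{t>\tfrac18},\qquad \alpha_j=0\ \ (j\ge2),\qquad \beta_j=f\,\ind{t>T_{\min\{j,2\}}}.
\]
Let $\phi(0,j,t)=0$, and for $i\ge1$ let
\begin{equation}\label{eq:phi}
\phi(i,j,t)=h_2\min\{i,j\}+\alpha_j+\beta_j\,\ind{i>j\ge1}-\tfrac12\,\ind{j\ge1,\ t\le\tfrac18}.
\end{equation}

\begin{lemma}\label{lem:gain}
For every $\theta$, algorithm $A$ has $\E G_\theta\ge\int_0^1\E\,\phi(k_t,\ell_t,t)\,dt/t$.
\end{lemma}
\begin{proof}
Let $g(X,t)$ be the sum of $\pi_a$ over the high buyers of $X$, minus the sum over its high sellers. The event that a given $a\in X$ arrives at $t$ and completes the set $X$ has density $\Pr[X_t=X]/t$. Hence $\E G_\theta=\int_0^1\E\,g(X_t,t)\,dt/t$.

High sellers can increase the depth and so reduce the stock. When low sellers are scarce, the missing stock has gone to high buyers, and we account for it with a potential. Suppose $X$ has $i$ high buyers and $j$ low sellers. Call $X$ \emph{scarce} if $j\le1$ and $i>j$. Let $\tilde H=h_j$ on scarce sets and $\tilde H=H$ on all others, and put $\Psi=\tilde H-H$.

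Since $w\ge\min\{i,j\}$, Lemma~\ref{lem:stock} gives $\Psi\ge0$. Also, $\Psi$ vanishes on the empty set and at $t=1$. By~\eqref{eq:derivative}, $\int_0^1\E\,\D\Psi(X_t,t)\,dt/t=0$. It is therefore enough to prove
\[
g-\D\Psi\ge\phi(i,j,t).
\]

\paragraph{$X$ is not scarce.} Then $\D\Psi\le0$, and we show $g\ge\phi$. The algorithm buys only from sellers who lie below some buyer, so $i=0$ gives $g=0$. If $i=j=1$, then $w=1$ and no high seller trades. After time $1/8$ the high buyer is served with probability $H(X-a,t)\ge h_1$. So $g\ge h_1\ind{t>1/8}=\phi$.

The remaining case is $i\ge1$ and $j\ge2$. Put $m=\min\{i,j\}$, so that $1\le m\le w$.
\begin{itemize}
\item In the waiting stage, $w=m=1$ and $t\le1/8$. So $g=\phi=0$.
\item In the greedy stage, $t\le2\tau$ and every $H(X-a,t)$ is at least $1/2$. Therefore
\[
g\ge\tfrac12\big(\min\{i,w\}-(w-j)^+\big)=m/2\ge\phi .
\]
The equality holds because $w\ge m$, and because $w>j$ forces $i\ge w$.
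\item In the closing stage with $t\le2\tau$, we have $w=m=1$ and no high seller trades. So $g\ge u\ge1/2=\phi$.
\item For $t>2\tau$ we have $f=u$. Now $z\ge\min\{i-1,j\}$, and $z>j$ forces $i\ge z+1$. Therefore
\[
g=u\big(\min\{i,z+1\}-(z-j)^+\big)=u\min\{i,j+1\}=\phi .
\]
\end{itemize}

\paragraph{$X$ is scarce.} A low buyer has rank $r\ge j+2$. To be served he must exceed $s^{r-1}$, who is high. So only high buyers are served, and~\eqref{eq:flow} reads $\D H=p-g$. Here $p$ is the value of $\pi_a$ for the low seller, and $p=0$ if $j=0$. It follows that $g-\D\Psi=p-\D\tilde H$.

Removing the low seller leaves a scarce set with $\tilde H=h_0$. Removing any other agent leaves either a scarce set with $\tilde H=h_j$, or a set with exactly $j$ high buyers and $j$ low sellers. The latter has $w=j$, and so $\tilde H\ge h_j$. Hence
\[
g-\D\Psi\ge p-t\,h_j'+j\,(h_0-h_1).
\]
For $j=0$ the right side is $\alpha_0=\phi$. For $j=1$ we have $\phi=h_1\ind{t>1/8}+f\,\ind{t>T_1}$, and there are three periods.
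\begin{itemize}
\item For $t\le1/8$, the right side is nonnegative and $\phi=0$.
\item For $1/8<t\le T_1$, the stage is greedy, so $p\ge1-h_0$. Since $-t\,h_1'=2h_1-1$, the right side is at least $h_1=\phi$.
\item For $t>T_1$, we have $h_0=h_1=-t\,h_1'=u$. In the closing stage $p=f$, and in the greedy stage $p\ge1-u\ge f$. The right side is at least $u+f=\phi$.\qedhere
\end{itemize}
\end{proof}

What is left is an inequality about binomial variables. We reduce it to finitely many elementary integrals.

\begin{lemma}\label{lem:binomial}
For all $k,\ell\ge0$, we have $\int_0^1\E\,\phi(k_t,\ell_t,t)\,dt/t\ge\tau N^+(k,\ell)$.
\end{lemma}
\begin{proof}
The case $k=0$ is trivial. For $k\ge1$ and $\ell=0$, the left side is at least $\int_\tau^1u\,dt=\tau$. Now let $k,\ell\ge1$, and write $\bar\alpha_\ell=\E\,\alpha_{\ell_t}=x^\ell\alpha_0+\ell t x^{\ell-1}\alpha_1$. After subtracting $\tau N(k,\ell)$, the four terms of~\eqref{eq:phi} give
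\begin{align*}
P(k,\ell)&=\int_0^1(h_2-\tau)\,\E\min\{k_t,\ell_t\}\,\frac{dt}t,&
K(k,\ell)&=\int_0^1\bar\alpha_\ell\,(1-x^k)\,\frac{dt}t,\\
Q(k,\ell)&=\int_0^1\E\big[\beta_{\ell_t}\ind{k_t>\ell_t\ge1}\big]\,\frac{dt}t,&
L(k,\ell)&=\frac12\int_0^{1/8}(1-x^k)(1-x^\ell)\,\frac{dt}t .
\end{align*}
With $F=P+K+Q-L$, we must prove
\begin{equation}\label{eq:goal}
F(k,\ell)\ge\tau\min\{1,k/(\ell+1)\}.
\end{equation}
We use two rules.

\paragraph{Rule (a).} \emph{If $P(k,\ell)+K(k,\ell)-kL(1,\ell)\ge\tau k/(\ell+1)$, then~\eqref{eq:goal} holds at $(k',\ell)$ for all $k'\le k$.}

Adding a high buyer increases $\E\min\{k_t,\ell_t\}$ by $t\Pr[k_t<\ell_t]$, which is nonincreasing in $k$. So the left side of the hypothesis is concave in $k$ and vanishes at $k=0$. It is a lower bound on $F$, since $Q\ge0$ and $1-x^k\le kt$.

\paragraph{Rule (b).} \emph{For $k\ge\ell+1$ we have $F(k,\ell)\ge F(\ell+1,\ell)+\min\{0,J_\ell\}$, where}
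\[
J_\ell=\int_0^1W_\ell\,x^{\ell+1}\,\frac{dt}t,\qquad
W_\ell=\big(h_2-\tau-\tfrac12\ind{t\le\tfrac18}\big)(1-x^\ell)+\bar\alpha_\ell .
\]

Write $\E\min\{k_t,\ell_t\}=\sum_{r\ge1}\Pr[k_t\ge r]\Pr[\ell_t\ge r]$. The terms with $r\ge2$ are nondecreasing in $k$, and so is $Q$. Therefore
\[
F(k,\ell)-F(\ell+1,\ell)\ge\int_0^1W_\ell\,x^{\ell+1}\big(1-x^{k-\ell-1}\big)\frac{dt}t\ge\big(1-(7/8)^{k-\ell-1}\big)J_\ell .
\]
The last step holds because $W_\ell\le0$ before time $1/8$, $W_\ell\ge0$ afterwards, and $1-x^{k-\ell-1}$ is nondecreasing in $t$.

\paragraph{Two estimates.} Let $\gamma=\frac12-\tau\approx0.132121$ and $\omega=\int_{2\tau}^1(\frac12-u)\,dt\approx0.019236$. Since $\E\min\{k_t,\ell_t\}\le t\min\{k,\ell\}$,
\begin{equation}\label{eq:P}
P(k,\ell)\ge\gamma N(k,\ell)-\omega\min\{k,\ell\}.
\end{equation}
If $k=\ell+1$ and $t\ge1/2$, then $\Pr[k_t>\ell_t]\ge1/2$. Indeed, with one buyer set aside the two counts are symmetric, and that buyer breaks a tie with probability $t$. As $\int_{2\tau}^1u\,dt/t=\gamma$, we get
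\begin{equation}\label{eq:Q}
Q(\ell+1,\ell)\ge\gamma\big(\tfrac12-(1-2\tau)^\ell\big)\ge0.065\qquad(\ell\ge5).
\end{equation}

\paragraph{The case $\ell\le7$.} The table gives lower bounds on $P,K,Q,J_\ell$ and upper bounds in the other columns. Column $P$ comes from~\eqref{eq:N} and~\eqref{eq:P}, and the last three entries for $Q$ come from~\eqref{eq:Q}. The other integrals are evaluated directly. Each integrand is a polynomial in $t$ and $1/t$ between the breakpoints $1/8,\tau,T_1,2\tau$. For example,
\[
Q(2,1)=\int_{T_1}^{2\tau}(t^2-\tau t)\,dt+\int_{2\tau}^1\tau t\,dt\approx0.09003 .
\]
A dash marks an entry that is not needed.

\begin{center}
\begin{tabular}{c|ccc|cc|r|c}
$(k,\ell)$ & $P$ & $K$ & $Q$ & $L$ & $kL(1,\ell)$ & \multicolumn{1}{c|}{$J_\ell$} & $\tau k/(\ell+1)$\\ \hline
$(1,1)$ & .0468 & .1490 & 0 & .0040 & -- & -- & .1840\\
$(2,1)$ & .0688 & .2199 & .0900 & .0075 & -- & $.0840$ & .3679\\ \hline
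$(1,2)$ & .0688 & .0799 & 0 & .0075 & -- & -- & .1227\\
$(2,2)$ & .1156 & .1234 & .0242 & .0144 & -- & -- & .2453\\
$(3,2)$ & .1464 & .1489 & .0982 & .0207 & -- & $.0140$ & .3679\\ \hline
$(2,3)$ & .1464 & .0800 & -- & -- & .0216 & -- & .1840\\
$(3,3)$ & .1933 & .0993 & .0314 & .0298 & -- & -- & .2760\\
$(4,3)$ & .2291 & .1124 & .0946 & .0381 & -- & $-.0293$ & .3679\\ \hline
$(4,4)$ & .2760 & .0847 & -- & -- & .0552 & -- & .2944\\
$(5,4)$ & .3152 & .0930 & .0910 & .0587 & -- & $-.0637$ & .3679\\ \hline
$(6,5)$ & .4037 & .0821 & .0650 & .0815 & .0995 & $-.0924$ & .3679\\
$(7,6)$ & .4940 & .0751 & .0650 & .1059 & .1339 & $-.1166$ & .3679\\
$(8,7)$ & .5859 & .0698 & .0650 & .1312 & .1719 & $-.1372$ & .3679
\end{tabular}
\end{center}

Every row with an entry for $L$ satisfies~\eqref{eq:goal}, and every row with an entry for $kL(1,\ell)$ satisfies the hypothesis of rule~(a). Together these cover all $k\le\ell+1$. Every row with $k=\ell+1$ has $F+\min\{0,J_\ell\}\ge0.3687>\tau$, so rule~(b) covers all larger $k$.

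\paragraph{The case $\ell\ge8$.} By~\eqref{eq:diag}, the bound~\eqref{eq:P} on $P(\ell+1,\ell)$ exceeds $0.679$ at $\ell=8$. It grows by at least $\frac23\gamma-\omega>\frac1{16}$ with each step in $\ell$. The quantities
\[
(\ell+1)L(1,\ell)=\frac12\Big(\frac{\ell+1}8-1+(7/8)^{\ell+1}\Big),\qquad
L(\infty,\ell)=\frac12\sum_{r=1}^{\ell}\frac{1-(7/8)^r}{r}
\]
are below $0.213$ and $0.407$ at $\ell=8$, and each grows by at most $\frac1{16}$ per step.

Thus $P(\ell+1,\ell)-(\ell+1)L(1,\ell)>\tau$, and rule~(a) covers $k\le\ell+1$. For rule~(b), note that
\[
\int_0^1(h_2-\tau)(1-x^\ell)x^{\ell+1}\frac{dt}t\ge\gamma\sum_{r=\ell+2}^{2\ell+1}\frac1r-\omega\ge\frac\gamma2-\omega>0.046 .
\]
Consequently
\[
F(\ell+1,\ell)+J_\ell\ge P(\ell+1,\ell)-L(\infty,\ell)+Q(\ell+1,\ell)+0.046\ge0.272+0.065+0.046>\tau .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:seq}
Starting with one item, algorithm $A$ satisfies $\gft_A\ge\seq/e$ on every instance. It is ordinal, posts prices and holds at most one item at any time.
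\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:gain} and~\ref{lem:binomial}, the algorithm has $\E G_\theta\ge N^+(k,\ell)/e$ for every $\theta$. By Lemma~\ref{lem:offline}, the sequential benchmark has $\E G_\theta\le N^+(k,\ell)$. Integrate over $\theta$. The other properties follow from the definition of $A$ and Lemma~\ref{lem:prices}.
\end{proof}

\section{Optimal Benchmark}

The optimal benchmark can use a cheap seller even if he arrives last. We show that this advantage puts $1/e$ out of reach for ordinal algorithms. The difficulty appears when exactly one buyer has been seen above the lowest seller. That seller's item might double the gain from trade, or it might cost as much as the whole optimum, and comparisons cannot tell which.

\begin{theorem}\label{thm:ordinal}
For all sufficiently large $n$, no ordinal algorithm with one initial item is $0.365$-competitive against $\opt$. This holds even if the algorithm is randomised, has unlimited storage, and sees the relative position of the current agent before deciding whether to trade.
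\end{theorem}
\begin{proof}
For $m\in\{0,1,2,3\}$, instance $I_m$ has $n-1$ \emph{expensive} sellers, who lie above all other agents. The remaining seller $s$ has exactly $m$ buyers above him. We call these the \emph{top} buyers.

An ordinal algorithm has the same trading probabilities for all values consistent with this order. Suppose it is $\rho$-competitive, with $\rho>0$. Scaling the values removes the additive constant. By making sellers arbitrarily costly, we see that it never buys from an expensive seller, and never buys at all in $I_0$. We may also pass to the following limits of distinct values.
\begin{itemize}
\item In $I_1$, the top buyer and $s$ have value $1$, and all other buyers have value $0$. Here $\opt=1$.
\item In $I_2$ and $I_3$, the two highest buyers have value $1$, while $s$ and all other buyers have value $0$. Here $\opt=2$.
\end{itemize}
Let $\Lambda$ be the sum of the algorithm's expected gains on $I_1$, $I_2$ and $I_3$. Then $\Lambda\ge5\rho$. We will prove that $\Lambda\le1.8248+o(1)$, which implies the theorem.

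Condition on the unlabelled arrival times of the buyers and of the sellers, which we call slots. With probability $1-o(1)$, both empirical distribution functions are uniformly within $o(1)$ of the identity. Gains are at most $2$, so it suffices to consider such slots. The buyers and sellers fill their slots by independent uniform permutations.

The probabilities computed below concern the positions of at most four fixed agents. They agree with those for independent uniform times up to a uniform $o(1)$, and a density $\nu(t)$ stands for probability $(\nu(t)+o(1))/n$ in a slot at time $t$. We write the resulting Riemann sums as integrals, with total error $o(1)$.

\paragraph{Before the crossing.} The \emph{crossing} is the first moment at which both $s$ and a top buyer have arrived. In a prefix without a crossing, all sellers lie above all buyers. Given the set of agents in such a prefix and the positions of all other agents, the order of its buyers and the order of its sellers are uniform. So the algorithm's behaviour on the prefix has the same distribution as in $I_0$, independently of this information.

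In $I_0$, let $q(t)$ be the probability that the initial item is still held just before time $t$. Let $\mu_r(dt)$ be the probability of selling it at time $t$ to a buyer of current rank $r$. The $i$-th buyer has any given rank with probability at most $1/i$, independently of the past. Hence
\begin{equation}\label{eq:lp}
\mu_1(dt)+\mu_2(dt)\le-dq(t),\qquad \mu_r(dt)\le q(t)\,\frac{dt}t .
\end{equation}
We will use the second inequality only for $t>0.37$.

A sale to a buyer of value $1$ precedes the crossing exactly when $s$ is still to come, which has probability $x$. The buyer of rank $1$ has value $1$ with probability $t$ in $I_1$, and $2t-t^2$ in $I_2$ and $I_3$. For rank $2$ these probabilities are $0$ and $t^2$. Buyers of larger rank have value $0$. So sales before the crossing contribute $\int r_1\,d\mu_1+\int r_2\,d\mu_2$ to $\Lambda$, where
\[
r_1=x(5t-2t^2),\qquad r_2=2xt^2 .
\]

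\paragraph{From the crossing on.} There are three kinds of crossing:
\begin{enumerate}
\item[(i)] the first top buyer arrives after $s$;
\item[(ii)] $s$ arrives after exactly one top buyer;
\item[(iii)] $s$ arrives after at least two top buyers.
\end{enumerate}
After (iii), a further gain is possible only in $I_3$, with one top buyer still to come. This situation has probability $1/4$, and that buyer has value $1$ with probability $2/3$. The contribution is at most $1/6$.

Each of (i) and (ii) occurs at time $t$ with density $t\cdot mx^{m-1}$ in $I_m$. Set the common factor $t$ aside, so that $I_1,I_2,I_3$ have weights $1,2x,3x^2$. Until a second top buyer arrives, the algorithm's observations have the same distribution in all three instances. No purchase is possible after the crossing. We claim that the weighted value obtainable from later buyers, with one item and with two, is at most
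\[
C_1=2x+2x^2\qquad\text{and}\qquad C_2=2x+4x^2 .
\]
Here $C_2=2x\cdot1+3x^2\cdot\frac43$ is the weighted value of all remaining buyers.

For $C_1$, suppose the second top buyer arrives at time $1-y$. This has weighted density $2$ in $I_2$ and $6y$ in $I_3$, and he is equally likely to be above or below the first. If he is above, one item yields at most $1+3y$. If he is below, then in $I_3$ he has value $1$ with probability $1/3$, and the third top buyer has value $1$ with probability $2/3$. Selling therefore yields $1+y$, and waiting yields at most $2y\le1+y$. The total is at most $\int_0^x(2+4y)\,dy=C_1$.

At a crossing of kind (i), selling to the current buyer yields $1+2x+\frac23\cdot3x^2=1+C_1$, which is better than keeping the item. At a crossing of kind (ii), buying from $s$ has weighted cost $1$, all of it incurred in $I_1$. So kinds (i) and (ii) together contribute at most
\[
\int_0^1t\Big(q\,(1+C_1)+q\max\{C_1,C_2-1\}+(1-q)(C_1-1)^+\Big)dt .
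\]
For $q\equiv1$ this equals $\frac32+\int_{1/\sqrt2}^1(1-x)(2x^2-1)\,dx<1.5131$. The coefficient of $q$ in the integrand is at least $t(1+C_1+\min\{1,C_1\})$. Let $\Gamma(t)$ be the integral of this last expression from $t$ to $1$. With $x_0=(\sqrt3-1)/2$, the point at which $C_1=1$,
\[
\Gamma=x+\tfrac32x^2-x^4\quad(x\le x_0),\qquad \Gamma\ge2x-\tfrac12x^4-0.175\quad(x\ge x_0).
\]
Put $R_1=r_1-\Gamma$ and $R_2=r_2-\Gamma$. The first inequality in~\eqref{eq:lp} now gives
\begin{equation}\label{eq:Lambda}
\Lambda\le\frac16+1.5131+\int R_1\,d\mu_1+\int R_2\,d\mu_2+o(1).
\end{equation}

\paragraph{Sales to rank $2$.} For $x\ge x_0$ we have $\Gamma>\frac12>r_2$. For $x\le x_0$,
\[
R_2=x-\tfrac{11}2x^2+2x^3+x^4\le t\,x(1-5x)(1+x/2).
\]
By~\eqref{eq:lp}, $\int R_2\,d\mu_2\le\int_0^{1/5}x(1-5x)(1+x/2)\,dx=0.007$.

\paragraph{Sales to rank $1$.} Let $R(t)=\frac{10}3(1-t)(t-0.37)$. We first check that $R_1\le\max\{R,0\}$.
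\begin{itemize}
\item For $x\le x_0$, we have $R-R_1=x\big(0.1-\frac56x+2x^2-x^3\big)$. The cubic is smallest at $x=(4-\sqrt6)/6$, where it exceeds $0.0009$.
\item For $x_0\le x\le0.63$, we have $R-R_1\ge1.1x-\frac73x^2+2x^3-\frac12x^4-0.175$. This exceeds $0.004$ at $x_0$. Its derivative is smallest at $x=1-\sqrt2/3$, where it exceeds $0.01$.
\item For $x\ge0.63$, we have $R_1\le x-x^2-2x^3+\frac12x^4+0.175$. This is negative at $0.63$ and decreasing from there on.
\end{itemize}
Next, let $U(t)=t\int_t^1R(y)y^{-2}\,dy$. Then $U-tU'=R$ and
\[
U'(t)=\tfrac{10}3\,(2t-2-1.37\ln t).
\]
This function is convex. It is positive at $0.37$, negative at $4/9$ and zero at $1$. So it has a root $t^*\in(0.37,4/9)$ and is negative on $(t^*,1)$.

Define $V(t)=U(\max\{t,t^*\})$. It is nonincreasing, with $V(1)=0$ and $V(0)=R(t^*)$. Since $R$ increases on $[0,4/9]$, we have $R_1\le V-tV'$ everywhere. Using~\eqref{eq:lp} and integrating by parts,
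\[
\int R_1\,d\mu_1\le-\int_0^1V\,dq-\int_0^1qV'\,dt=V(0)<R(4/9)<0.138 .
\]
Substituting both bounds into~\eqref{eq:Lambda} gives $5\rho\le1.8248+o(1)$. Hence $\rho<0.365$ for large $n$.
\end{proof}

The two benchmarks are never far apart, so algorithm $A$ keeps most of its guarantee against the stronger one.

\begin{theorem}\label{thm:opt}
Starting with one item, algorithm $A$ satisfies $\gft_A\ge\frac{111}{140e}\,\opt\ge0.291\cdot\opt$ on every instance.
\end{theorem}
\begin{proof}
Fix $\theta$ with $m=\min\{k,\ell+1\}\ge1$. Since $N$ is nondecreasing in both arguments, $N^+(k,\ell)$ is nondecreasing in $k$. It is also nondecreasing in $\ell$, being the expected number of high buyers served by the strategy in the proof of Lemma~\ref{lem:offline}. By~\eqref{eq:diag},
\[
N^+(k,\ell)\ge N^+(m,m-1)=m-(c_m-1).
\]
The inequality $c_m-1\le\frac{29}{140}m$ holds for $m\le4$. It persists for larger $m$, because all later increments are at most $c_4/9=\frac{64}{315}<\frac{29}{140}$.

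Lemmas~\ref{lem:gain} and~\ref{lem:binomial} now give $\E G_\theta\ge\frac{111}{140e}\min\{k,\ell+1\}$ for algorithm $A$, and this also holds when $k=0$. Integrate over $\theta$ and apply Lemma~\ref{lem:offline}.
\end{proof}

The proof of Theorem~\ref{thm:ordinal} relies on the algorithm not knowing whether the seller $s$ has value $0$ or $1$. It remains open whether an algorithm that uses the values can reach $1/e$ against the optimal benchmark.

\begin{thebibliography}{99}

\bibitem{ABLV} Y.~Azar, N.~Buchbinder, R.~Levin and O.~Vardi. Trading prophets with initial capital. arXiv:2510.16516, 2025.

\bibitem{Bruss} F.~T. Bruss. A unified approach to a class of best choice problems with an unknown number of options. \emph{Annals of Probability}, 12(3):882--889, 1984.

\bibitem{BJS} N.~Buchbinder, K.~Jain and M.~Singh. Secretary problems via linear programming. \emph{Mathematics of Operations Research}, 39(1):190--206, 2014.

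\bibitem{CCJ} T.-H.~H. Chan, F.~Chen and S.~H.-C. Jiang. Revealing optimal thresholds for generalized secretary problem via continuous LP: impacts on online $K$-item auction and bipartite $K$-matching with random arrival order. In \emph{SODA}, 2015.

\bibitem{SPVT} X.~Chen, X.~Hu, C.~Wang, Y.~Xiong and Q.~Ye. Online trading as a secretary problem variant. arXiv:2604.15933, 2026.

\bibitem{PGFT} X.~Chen, X.~Hu, C.~Wang and Q.~Ye. Optimal prophet inequalities for gain from trade. arXiv:2609.30742, 2026.

\bibitem{TP} J.~Correa, A.~Cristi, P.~D\"utting, M.~Hajiaghayi, J.~Olkowski and K.~Schewior. Trading prophets. In \emph{EC}, 2023. arXiv:2305.15566.

\bibitem{EFGT} T.~Ezra, M.~Feldman, N.~Gravin and Z.~G. Tang. General graphs are easier than bipartite graphs: tight bounds for secretary matching. In \emph{EC}, 2022.

\bibitem{GKL} Y.~Giannakopoulos, E.~Koutsoupias and P.~Lazos. Online market intermediation. In \emph{ICALP}, 2017.

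\bibitem{Gnedin} A.~V. Gnedin. A solution to the game of googol. \emph{Annals of Probability}, 22(3):1588--1595, 1994.

\bibitem{KRTV} T.~Kesselheim, K.~Radke, A.~T\"onnis and B.~V\"ocking. An optimal online algorithm for weighted bipartite matching and extensions to combinatorial auctions. In \emph{ESA}, 2013.

\bibitem{KL} E.~Koutsoupias and P.~Lazos. Online trading as a secretary problem. In \emph{SAGT}, LNCS 11059, pages 201--212, 2018. arXiv:1812.11149.

\end{thebibliography}

\end{document}
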